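# Prior-Free Collusion in Repeated Keyword Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search engines sell advertising slots by repeating the generalized second-price auction. The bidding rules usually studied for this game lead to the Vickrey–Clarke–Groves (VCG) outcome, and collusion is often thought to require knowledge of the rivals or threats to bid above one's value. We show that it requires neither. In our model, advertisers have fixed private values, maximize long-run average utility and may sit out a round. There is no reserve price.

First, consider any market with $m\ge2$ slots of distinct quality and $n>m$ advertisers. We construct an exact ex post equilibrium without overbidding whose revenue is zero whenever the $m+1$ highest values lie within a factor $1+c/n$. The constant $c$ depends only on the slots, and the order $1/n$ is optimal.

Second, let the number of slots grow in proportion to $n$ along a regular click-through curve. A single sequence of such equilibria then colludes asymptotically as well as the best Bayes–Nash equilibria without overbidding. This holds for every i.i.d. prior whose density on an interval is bounded above and away from zero. We determine exactly when revenue per advertiser can tend to zero in these markets. It can for every uniform prior.

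## 1 Introduction

The generalized second-price auction (GSP) is run whenever a user searches for a keyword, so advertisers face a repeated game. Its standard analysis is nevertheless static, and singles out the equilibrium with the VCG allocation and payments [Edelman et al., 2007; Varian, 2007]. Edelman et al. acknowledge that the repeated game may have collusive equilibria. They set these aside partly because the supporting strategies tend to be complicated and to need precise knowledge of the environment.

Belardinelli et al. [2022] take up this observation. They model the repeated auction as a game in which each advertiser sees her own value, the allocation and the prices. They describe bidding rules by *natural strategies*, and evaluate properties at all valuation profiles at once. Their convergence results concern the VCG outcome. As future work, they propose to study strategies that use recall to learn the other advertisers' values.

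This raises the question of whether ignorance protects the seller. Suppose that bidding programs must be best responses to each other at *every* valuation profile, and may never bid above their owner's value. Can they still collude?

The obvious scheme fails. It has the advertisers reveal their values, take turns at price zero if this suits everybody, and compete otherwise. An advertiser whose report decides between the two regimes will then want to lie. Overbidding is ruled out, so punishments are too mild to impose rotation at all profiles.

**Contribution.** We answer the question positively, for long-run average payoffs, advertisers who may sit out, and no reserve price.

- **Any number $m\ge 2$ of slots (Theorem 1).** Suppose that the click-through rates are distinct and $n>m$. There is an exact ex post equilibrium without overbidding that pays the seller nothing when the top $m+1$ values are within a factor $1+c/n$. At these profiles VCG collects nearly the whole welfare, and every advertiser strictly prefers our equilibrium to it.
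- **Large markets (Theorem 2).** Under the regularity assumptions of Section 5, we characterize the best limiting trade-off between advertisers' surplus and revenue over all Bayes–Nash equilibria without overbidding. One sequence of ex post equilibria attains it for all admissible priors simultaneously. In this sense, knowledge of the prior is asymptotically worthless to a cartel. Corollary 2 gives the exact condition for vanishing revenue per advertiser.

On a grid of values, with fixed rational click-through rates and ties broken by submission time, natural strategies of polynomial complexity attain the outcome of Theorem 1 (Corollary 1). We also show that equilibria whose allocation always stabilizes cannot attain it (Proposition 2).

### 1.1 Related work

Cary et al. [2007] prove that variants of balanced bidding converge to the VCG outcome. Nisan et al. [2011] give best-response dynamics for GSP that reach this outcome and are incentive compatible. Ashlagi et al. [2009] implement it in ex post equilibrium through a mediator. These are the closest results that, like ours, use no prior. Ex post equilibria of repeated games are also called learning equilibria [Brafman and Tennenholtz, 2004]. Ashlagi et al. [2006] introduce their robust version and construct competitive ones for first-price auctions.

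Vorobeychik and Reeves [2008] study collusive strategies in repeated GSP with known values. Decarolis et al. [2020] study advertisers who delegate their bids to a common agency. Blume and Heidhues [2008] discuss tacit collusion in auctions more generally. Cartels that know the prior and cannot make transfers are analysed by McAfee and McMillan [1992] and Athey and Bagwell [2008]. The benefit of pooling values appears there and in Hartline and Roughgarden [2008]. The restriction to bids below value is standard for GSP [Caragiannis et al., 2015].

Several of our tools have precedents. Proposition 1 is a repeated-game counterpart of the mediators above. It follows the usual description of belief-free equilibria by incentive and participation constraints [Hörner et al., 2011]. Offering a bidder a rebate that depends only on her rivals is the idea behind redistribution mechanisms [Cavallo, 2006]. Section 5 uses the distance to instability of Dwork and Lei [2009], the randomized thresholds of Goldberg and Hartline [2003], and a discrete form of the extreme-point description in Kleiner et al. [2021]. Our contribution is to solve the resulting constraints collusively, using only clicks and prices that GSP can produce without overbidding.

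**Outline.** Section 2 defines the game. Section 3 reduces the construction of equilibria to a scheduling problem. Section 4 treats a fixed number of slots, Section 5 treats large markets, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Repeated Keyword Auctions

There are $n$ advertisers and $m$ slots, with $n>m\ge2$. The click-through rates satisfy $1=\theta_1>\dots>\theta_m>0$, and $\theta_s=0$ for $s>m$. We write
$$\Theta_k=\sum_{s\le k}\theta_s,\qquad \Theta=\Theta_m,\qquad \bar\theta=\Theta/n,$$
$$\gamma=\min_{s\le m}(\theta_s-\theta_{s+1}),\qquad \sigma=\frac{\gamma^2}{m},\qquad \varepsilon=\frac{\sigma}{2n}.$$
Since $\gamma\le1/2$, we have $\sigma\le\gamma/4\le1/8$.

Advertiser $i$ has a private value $v_i\in(0,1]$ per click, which never changes. In each period she submits a nonnegative real bid or sits out. Bids are ranked, with a fixed rule for ties. The advertiser in position $s$ receives $\theta_s$ clicks. For each click she pays the next bid, or zero if there is none. Her utility is the value of her clicks minus her payment.

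Everybody observes the holders and prices of the $m$ slots, and nothing else. This is the information structure of Belardinelli et al. Our model differs from theirs in allowing real values and bids, allowing advertisers to sit out, and averaging utility over time.

**Definition 1.** A *strategy* maps an advertiser's value and the observed history to an action. It is *conservative* if it never bids above the value.

A strategy profile is an *ex post equilibrium* if two conditions hold for every valuation profile $v$ and every $i$:

1. Her average clicks and payments converge to limits $x_i(v)$ and $p_i(v)$.
2. No deviation gives her an average utility whose limit superior exceeds $v_ix_i(v)-p_i(v)$.

The equilibrium is *robust* if the same holds after every finite history, with the same limits.

Deviations are unrestricted. They may overbid and may depend on all of $v$. The *revenue* is $\sum_i p_i(v)$, and the *surplus* is $\sum_i(v_ix_i(v)-p_i(v))$.

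When $v$ is fixed, we name advertisers by rank, so that $v_1\ge\dots\ge v_n$, and put $v_{n+1}=0$. An advertiser's *rival profile* is the sorted list $a=(a_1,\dots,a_{n-1})$ of the other values, with $a_n=0$. If her value is $t$ and her rivals bid their values, her utility in a period is at most
$$W(t;a)=\max_{s\le m}\theta_s(t-a_s)^+ .$$

### 2.2 Pages and VCG Bundles

A *bundle* is a pair (clicks, payment). A *page* is a vector $y_1\ge\dots\ge y_n\ge0$. Its increments are $d_k=y_k-y_{k+1}$, where $y_{n+1}=0$. Against rivals $a$, the VCG mechanism for $y$ offers the bundles
$$O_s(y;a)=\sum_{k\ge s}d_k\,(1,a_k),\qquad s=1,\dots,n.$$
An advertiser of value $t$ does best to take the bundle indexed by her rank. It gives her utility
$$U^y(t;a)=\sum_k d_k(t-a_k)^+\ \ge\ y_s(t-a_s)^+\quad\text{for all }s. \tag{1}$$
At profile $v$, advertiser $i$ therefore receives $Z_i(y)=\sum_{k\ge i}d_k(1,v_{k+1})$. Both $U^y$ and $Z(y)=(Z_i(y))_i$ are linear in $y$. The VCG outcome is $Z(\theta)$.

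We will often use the page $\hat\theta=(1-\sigma,\theta_2,\dots,\theta_n)$. It satisfies $Z_i(\hat\theta)=Z_i(\theta)$ for $i\ge2$, and
$$U^{\hat\theta}(t;a)-(t-a_1)=U^\theta(a_1;a)-\sigma(t-a_1)\qquad\text{for }t\ge a_1. \tag{2}$$

## 3 From Mechanisms to Strategies

### 3.1 Timetables

Fix $v$. A *round* is an ordered list of some of the advertisers, with nonincreasing bids that do not exceed their values. Its outcome is that of GSP, with ties resolved in the order of the list. A *timetable* assigns nonnegative durations to finitely many rounds. It delivers the corresponding weighted sum of outcomes, and its *length* is the sum of the durations.

A vector of bundles is *$(\tau,g)$-deliverable* if some timetable of length at most $\tau$ charges every advertiser exactly her payment, and gives her the required clicks plus at most $g$ extra ones. Both parameters behave linearly under nonnegative combinations. A vector is *feasible* if it is $(1,0)$-deliverable. Unused time is filled with the empty round.

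The difficulty is that a positive price needs another advertiser to set it, and she may receive clicks by doing so.

**Lemma 1.** *Suppose that each advertiser $i\le k$ orders at most $\Delta$ clicks at price $v_{k+1}$. A timetable of length at most $\Delta/\bar\theta$ fills these orders exactly. Its only other effect is to give advertiser $k+1$ at most $\Delta$ free clicks. For $k=n$, the price is zero and there is no other effect.*

*Proof.* By cutting the orders into horizontal layers, we may assume that $r$ advertisers order exactly $\Delta$ and the others order nothing. These $r$ advertisers rotate through the first $r$ positions, followed by advertiser $k+1$ if she exists. All of them bid $v_{k+1}$. This takes time $\Delta r/\Theta_r\le\Delta/\bar\theta$. Advertiser $k+1$ receives $\theta_{r+1}\Delta r/\Theta_r\le\Delta$ clicks and pays nothing. ∎

The first part of the next lemma is the construction of Edelman et al. and Varian. The second part turns a small concession by the top advertiser into idle time.

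**Lemma 2.** *At every $v$:*

1. *$Z(\theta)$ is feasible, and remains feasible if the first bundle is replaced by $(1,v_2)$.*
2. *$Z(\hat\theta)$ is $(1-\sigma/\Theta,\,0)$-deliverable.*

*Proof.* (1) Let $\pi_i$ be the price per click in $Z_i(\theta)$. Then $\pi_m=v_{m+1}$, and for $i<m$ the price $\pi_i$ is a weighted average of $v_{i+1}$ and $\pi_{i+1}$. Hence $\pi_{i+1}\le\pi_i\le v_{i+1}$. Let advertiser 1 bid $v_1$, and let advertiser $i+1$ bid $\pi_i$ for $i\le m$. For the variant, raise the second bid to $v_2$.

(2) For $1\le k<m$, put $e_k=\sigma(1-\Theta_k/\Theta)$. Consider the list $1,\dots,m+1$ with $k$ and $k+1$ exchanged and all bids equal to $v_{m+1}$. Use it for time $e_k/(\theta_k-\theta_{k+1})$. Use the sorted list $1,\dots,m+1$ for the time $\tau_0$ that brings the total to $\tau=1-\sigma/\Theta$. Then
$$1-\tau_0\le\sigma+(m-1)\sigma/\gamma\le\gamma\le\theta_m .$$
With $e_0=e_m=0$, advertiser $i\le m$ receives $\tau\theta_i-e_i+e_{i-1}=\hat\theta_i$ clicks.

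In the sorted round, let slot $i$ cost
$$\pi_i=v_{m+1}+\sum_{k=i+1}^m c_{ik}(v_k-v_{k+1}),\qquad c_{ik}=\frac{\hat\theta_i-\theta_k}{\tau_0\theta_i}.$$
We have $0\le c_{ik}\le(1-\theta_m)/\tau_0\le1$, so $\pi_i\le v_{i+1}$. Also $c_{ik}\ge c_{i+1,k}$ for $k\ge i+2$. This is immediate for $i\ge2$, and for $i=1$ it follows from $\theta_k(1-\theta_2)/\theta_2\ge\gamma^2\ge\sigma$. Thus the prices are nonincreasing and can be set as in (1).

Advertiser $i\le m$ pays in total
$$\hat\theta_iv_{m+1}+\sum_{k=i+1}^m(\hat\theta_i-\theta_k)(v_k-v_{k+1}).$$
By summation by parts, this is the payment in $Z_i(\hat\theta)$. ∎

### 3.2 Valid Mechanisms

**Definition 2.** A *mechanism* assigns a vector of bundles to every reported profile. It is *valid* if:

1. the vector is feasible at the reported profile;
2. no advertiser ever gains by misreporting her value;
3. a truthful advertiser with value $t$ and rivals $a$ gets utility at least $W(t;a)$.

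VCG is valid by Lemma 2 and (1). An average of valid mechanisms is valid.

**Proposition 1.** *Every valid mechanism is the outcome of a conservative robust ex post equilibrium.*

*Proof.* Divide time into epochs. Epoch $k$ has $n+1$ periods of revelation, followed by $k$ periods of trade. Each period is publicly classified as regular or irregular. After an irregular period, everybody bids her value until the epoch ends. Each epoch starts afresh, and all prescribed bids are capped at the bidder's value.

*Revelation.* First, everybody bids her value. This period is regular if the price $c$ of slot 1 is positive. The *partner* of advertiser $j$ is the holder of slot 1 in this period, or the holder of slot 2 if $j$ held slot 1.

Next, each $j$ in turn bids $cv_j/2$, her partner bids $c$, and the others sit out. This period is regular if the partner holds slot 1, $j$ holds slot 2, and the price $\pi$ of slot 1 lies in $(0,c/2]$. We call $r_j=2\pi/c$ the report of $j$.

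Suppose that at most one advertiser deviates in the epoch and that these periods are regular. Then $c\le1$, and every other advertiser's report is her true value, because $\pi$ is her own bid.

*Trade.* By Carathéodory's theorem, the mechanism's outcome at $r$ is delivered by a timetable of length 1 with at most $2n+1$ rounds. Fix one such timetable for each $r$. In each period, play the round that lags furthest behind its proportional share. The total discrepancy in any initial segment is then $O(n)$.

To remove ties, replace the bid $b_j$ in position $j$ by
$$(1-1/k)\,b_j+\frac{n-j}{nk}\min_i r_i .$$
These bids are strictly decreasing, do not exceed the reports, and differ from the original bids by at most $1/k$. A period of trade is regular if the observed allocation and prices are as prescribed.

*Incentives.* Let $u_i\ge0$ be the truthful utility of $i$ in the mechanism. Suppose that only $i$ deviates, and consider the first $T$ periods of an epoch.

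- Revelation and the first irregular period give her $O(n)$ in total.
- The regular periods of trade give her the utility of reporting $r_i$ per period, up to a total error of $O(n)$. That utility is at most $u_i$.
- Each period after an irregular one gives her at most $W(v_i;v_{-i})\le u_i$.

Her total is therefore at most $Tu_i+O(n)$. The first $T$ periods of the game meet $O(\sqrt T)$ epochs, so no deviation is profitable. Without deviations, the averages converge to the mechanism's outcome. A finite history affects only finitely many epochs, which gives robustness. ∎

## 4 Collusion with a Fixed Number of Slots

### 4.1 An Equilibrium with Zero Revenue

**Theorem 1.** *For every market of Section 2, let $\varepsilon=\gamma^2/(2mn)$. There is a conservative robust ex post equilibrium such that, whenever $v_1\le(1+\varepsilon)v_{m+1}$:*

1. *the revenue is zero;*
2. *every advertiser is strictly better off than under VCG.*

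*If moreover $n\ge2\Theta^2/\sigma$ and $v_1\le(1+\varepsilon)v_{m+2}$, the advertisers share all $\Theta$ clicks equally.*

At these profiles the VCG revenue is at least $\Theta v_{m+1}$. This is at least a fraction $1/(1+\varepsilon)$ of the optimal welfare.

The construction gives free clicks to an advertiser whose $m$ strongest rivals are close together. The delicate profiles are those with exactly $m$ close values, where the losers are owed free clicks while the winners still pay. There the top advertiser is willing to give up $\sigma$ clicks, and Lemma 2 provides the time needed.

*Proof.* For a list $w$ of values, let $N(w)$ count the entries that are at least $\max(w)/(1+\varepsilon)$. Then
$$N(v_{-1})\ge N(v)-1,\qquad N(v_{-i})=\begin{cases}N(v)-1&\text{if }2\le i\le N(v),\\ N(v)&\text{if }i>N(v).\end{cases} \tag{3}$$
Put $\varphi=\min\{\bar\theta,\sigma/(2\Theta)\}$, so that $\varphi\ge\varepsilon$.

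*Menus.* An advertiser with rivals $a$ chooses from a menu that depends only on $a$. The menu always contains the *exit bundle* $(1,a_1)$. Its other bundles are as follows.

- If $N(a)<m$, the menu is *ordinary* and contains all the bundles $O_s(\hat\theta;a)$.
- If $N(a)\ge m$, the menu is *collusive* and contains $(h,0)$ and $O_1(\hat\theta;a)+(g,0)$, where
$$h=\begin{cases}\varepsilon&\text{if }N(a)=m,\\ \varphi&\text{if }N(a)>m,\end{cases}\qquad t^*=(1+\varepsilon)a_m,\qquad g=h-\frac{U^{\hat\theta}(t^*;a)}{t^*}.$$

For a collusive menu we have $t^*\ge a_1$. For $0<t\le t^*$,
$$\max\{W(t;a),\,U^{\hat\theta}(t;a)\}\le U^\theta(t;a)\le(t-a_m)^+<\varepsilon t. \tag{4}$$
Hence $0<g\le h$. The two collusive bundles give equal utility at $t^*$, and the second has more clicks. By (4), the exit bundle is worse than $(h,0)$ up to $t^*$. So $(h,0)$ is optimal exactly when $t\le t^*$.

The mechanism assigns $(h,0)$ in that case. Otherwise it assigns the exit bundle if this is strictly best. In the remaining cases it assigns the bundle indexed by the advertiser's rank, with $g$ added if the menu is collusive. Only advertiser 1 can exit. Every advertiser gets a best bundle from a menu she cannot influence, so the mechanism is truthful.

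*Participation.* For a collusive menu and $t\le t^*$, the utility exceeds $W(t;a)$ by (4). In all other cases it is at least $\max\{U^{\hat\theta}(t;a),\,t-a_1\}$. This is at least $W(t;a)$ by (1), since $\hat\theta_s=\theta_s$ for $s\ge2$.

*Feasibility when $N(v)\ge m+1$.* All menus are collusive by (3). Advertisers $i\ge2$ have $t\le a_1\le t^*$, and advertiser 1 has $t\le(1+\varepsilon)v_{m+1}=t^*$. So everybody takes at most $\bar\theta$ free clicks and pays nothing. This is feasible by Lemma 1.

Claim 1 follows, and so does claim 2, by (4). If $N(v)\ge m+2$, everybody receives $\varphi$, which gives the last claim.

*Feasibility when $N(v)\le m$.* By (3), an advertiser $i\ge2$ has a collusive menu only if $i>N(v)=m$. She then receives $(\varepsilon,0)$, while $Z_i(\hat\theta)=(0,0)$. Thus every $i\ge2$ receives $Z_i(\hat\theta)$ plus at most $\varepsilon$ free clicks.

Advertiser 1 has $v_1>(1+\varepsilon)v_{m+1}$. She therefore either exits or receives $Z_1(\hat\theta)$ plus at most $\varphi$ free clicks.

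Suppose that she does not exit. Deliver $Z(\hat\theta)$ by Lemma 2 and the others' free clicks by Lemma 1. Deliver her own free clicks by letting her bid alone. The total time is at most
$$1-\sigma/\Theta+\varepsilon/\bar\theta+\varphi\le1 .$$

Suppose that she exits. We claim that $N(v)<m$. Otherwise, since $m\ge2$, her value satisfies $t\le(1+\varepsilon)a_1$. Exit then yields less than $\varepsilon t$, so it is not best in a collusive menu. If her menu is ordinary, then $a_m<a_1/(1+\varepsilon)$, and (2) gives
$$U^{\hat\theta}(t;a)-(t-a_1)\ \ge\ \theta_m(a_1-a_m)-\sigma\varepsilon a_1\ >\ \varepsilon a_1\Big(\frac{\theta_m}{1+\varepsilon}-\sigma\Big)\ >\ 0 .$$
Again she would not exit, which proves the claim. It follows that nobody is owed free clicks, and Lemma 2(1) applies.

The mechanism is valid, and Proposition 1 completes the proof. ∎

**Remark 1.** With three advertisers and $\theta=(1,1/2)$, the theorem gives $\varepsilon=1/48$. The window shrinks with $n$, but so do the gaps between the highest values. For i.i.d. values uniform on $[(1-\rho)b,b]$, the mean of $v_1-v_{m+1}$ is $\rho bm/(n+1)$. By Markov's inequality, revenue is zero with probability at least
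$$1-\frac{2m^2\rho}{\gamma^2(1-\rho)},$$
for every $n>m$. The strategies depend on neither $b$ nor $\rho$.

### 4.2 Natural Strategies

A *natural strategy with recall* is an ordered list of guarded actions [Jamroga et al., 2019; Belardinelli et al., 2022]. A guard is a regular expression over conditions on the advertiser's observations. The first guard that matches the history determines the action. The *complexity* of the strategy is the total size of its guards.

**Corollary 1.** *Fix rational click-through rates, and let values lie in $\{1/D,2/D,\dots,1\}$. Allow rational bids, and rank equal bids by a submission time that the bidder chooses. Then the outcome of Theorem 1 is attained by a conservative ex post equilibrium in natural strategies with recall, of complexity polynomial in $n$ and $D$.*

*Proof.* Use the strategies of Proposition 1 with one infinite epoch and the explicit timetables of Theorem 1. Submission times allow each round to be played exactly. The incentive argument is unchanged, although robustness is lost.

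By (3), the timetable can be chosen to depend only on the names and reports of the top $\min\{n,m+2\}$ advertisers. Add to these data the two top holders and the top price in the first period. On the grid, this leaves polynomially many cases.

Each case is recognized by a concatenation $P$ of $O(n)$ conditions, since a report outside the top group need only satisfy an inequality. The durations in a timetable have a common denominator polynomial in $n$ and $D$. The timetable can therefore be played as a cycle of polynomial length, whose observations form a word $C$.

For each case and each proper prefix $C'$ of $C$, include the guard $P\cdot C^*\cdot C'$ with the prescribed action. The revelation periods need polynomially many further guards. End the list with rules that bid the advertiser's own value. These fire after any irregular period, and whenever the data fit none of the cases. ∎

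### 4.3 Limits to Collusion

The window in Theorem 1 has the right order. Moreover, stabilization of the allocation rules out the collapse of revenue. Stabilization follows from the convergence property that Belardinelli et al. express in their logic.

**Proposition 2.** *Consider any conservative ex post equilibrium.*

1. *If revenue is zero whenever $v_1\le(1+\varepsilon')v_{m+1}$, where $\varepsilon'>0$, then $\varepsilon'/(1+\varepsilon')\le\Theta/n$.*
2. *If the allocation is eventually constant at every profile, then revenue is at least $\Theta v_{m+1}$ at every profile with distinct values.*

*Proof.* (1) Let all values equal $c=1/(1+\varepsilon')$. Some advertiser receives at most $\bar\theta$ clicks. If her value rises to 1, she still pays nothing. She then receives no more clicks than before, since otherwise type $c$ would imitate type 1. But bidding 1 guarantees her $1-c$. Hence $1-c\le\bar\theta$.

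(2) Each of the top $m$ advertisers can secure positive utility by bidding strictly between $v_{m+1}$ and $v_m$. So these advertisers eventually hold all the slots. Suppose that one of them pays $\pi<v_{m+1}$ per click on average. Lower her value to a number in $(\pi,v_{m+1})$ distinct from the other values. Her equilibrium utility is now zero, while imitating her former type is profitable. This is a contradiction. ∎

## 5 Optimal Collusion in Large Markets

### 5.1 The Limit Problem

Fix $\mu\in(0,1)$, $\Lambda>0$ and a Lipschitz curve $\vartheta:[0,1]\to[0,1]$. Assume that $\vartheta(0)=1$, that $\vartheta$ has slope at most $-1/\Lambda$ on $[0,\mu]$, and that it vanishes on $[\mu,1]$. For large $n$, market $n$ has $m=\lfloor\mu n\rfloor$ slots with rates $\theta_s=\vartheta((s-1)/n)$. Then
$$\bar\theta\to A:=\int_0^1\vartheta,\qquad \sigma\to0,\qquad \varepsilon\ge\frac1{2\Lambda^2n^4}.$$

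A *prior* is a distribution $F$ on an interval $[\underline t,\bar t]\subseteq[0,1]$ whose density there lies between two positive constants. Values are drawn independently from $F$, once. We write $Q(q)=F^{-1}(1-q)$.

A *Bayes–Nash equilibrium* for $F$ may be randomized and may depend on $F$. For each advertiser and each value in $(\underline t,\bar t)$, we require the conditions of Definition 1 in expectation over the rivals' values and the randomization.

Fix $\beta\in[0,1]$. The *score* of an outcome is
$$\frac{\beta\cdot\text{surplus}-(1-\beta)\cdot\text{revenue}}{n}.$$

An *allocation curve* is a nonincreasing function $y:[0,1]\to[0,1]$ that is continuous at 1. It gives $y(q)$ clicks to the advertiser at quantile $q$ from the top. Define
$$U_F^y(t)=\int_0^ty(1-F(z))\,dz,\qquad W_F(t)=\max_{0\le z\le t}\vartheta(1-F(z))\,(t-z),$$
$$S_F(y)=\int U_F^y\,dF,\qquad R_F(y)=\int\big(t\,y(1-F(t))-U_F^y(t)\big)\,dF(t),$$
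and put $\Phi_F=\beta S_F-(1-\beta)R_F$. The function $W_F$ is convex and 1-Lipschitz, with $W_F(0)=0$.

**Definition 3.** The curve $y$ is *sustainable* for $F$ if
$$\int_0^qy\le\int_0^q\vartheta\ \text{ for all }q,\qquad\text{and}\qquad U_F^y\ge W_F\ \text{ on }[0,1].$$
Let $V(F)$ be the supremum of $\Phi_F(y)$ over sustainable curves.

The curve $\vartheta$ is sustainable and describes the VCG outcome.

**Theorem 2.** *Fix $\vartheta$ and $\beta$ as above.*

1. *For every prior $F$ and every sequence of conservative Bayes–Nash equilibria for $F$, the limit superior of the expected score is at most $V(F)$.*
2. *There is one sequence of conservative robust ex post equilibria whose expected score converges to $V(F)$ for every prior $F$.*

The equilibria in part 2 are exact for each $n$ and at every valuation profile. Only their score is described asymptotically. We prove part 1 in Section 5.2 and part 2 in Sections 5.3 and 5.4.

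### 5.2 The Bound for Bayesian Equilibria

*Proof of Theorem 2(1).* Let $x^n(t)$ and $u^n(t)$ be the expected long-run clicks and utility of type $t\in(\underline t,\bar t)$, averaged over the advertisers. Any type can imitate any other. Hence $x^n$ is nondecreasing and $u^n(t)-u^n(t')=\int_{t'}^tx^n$. Also $0\le u^n(t)\le tx^n(t)$.

Take a subsequence that attains the limit superior. By Helly's theorem, we may assume that $x^n\to x$ and $u^n\to u$ pointwise. Put $y(q)=x(Q(q))$ for $0<q<1$. Set $y(0)=1$, and extend $y$ continuously to 1. Then $u\le U_F^y$ on $(\underline t,\bar t)$. So the limiting surplus per advertiser is at most $S_F(y)$, and the limiting revenue per advertiser is at least $R_F(y)$. It remains to show that $y$ is sustainable.

The number $B$ of advertisers with value above $Q(q)$ is binomial with parameters $n$ and $q$. Together they receive at most $\Theta_B$ clicks per period. Thus $\int_0^qy\le\lim\mathbb E[\Theta_B]/n=\int_0^q\vartheta$.

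An advertiser of value $t$ who always bids $z\le t$ pays at most $z$ per click. She is outranked only by rivals whose value is at least $z$. In the limit this gives $u(t)\ge\vartheta(1-F(z))(t-z)$, so $U_F^y\ge W_F$ on the support. Below the support, $W_F=0$. Above it, $U_F^y$ has slope 1 and $W_F$ has slope at most 1. ∎

### 5.3 Switching between Pages

We want to offer each advertiser the VCG menu of a page selected by her rivals' values. Such a mechanism is automatically truthful. However, different advertisers may be assigned different pages, and their bundles must fit into one timetable. We therefore join $\theta$ to each target page by a short chain in which any two consecutive pages can coexist.

A *strict staircase* is an allocation curve $y$ with the following properties. For some $K$, it takes a constant rational value on each interval $[j/K,(j+1)/K)$. For some $\eta>0$,
$$y(1)\ge\eta\qquad\text{and}\qquad\int_0^qy\le(1-\eta)\int_0^q\vartheta\ \text{ for all }q.$$
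In market $n$ we identify $y$ with the page $y_s=y((s-1)/n)$. For large $n$,
$$\sum_{s\le k}y_s\le(1-\eta/2)\,\Theta_k\qquad\text{for all }k. \tag{5}$$
For $k\ge\lfloor n/K\rfloor$ this follows by comparing sums with integrals. It extends to smaller $k$ because $y_s$ is constant there and $\Theta_k/k$ is nonincreasing.

**Lemma 3.** *Let the page $x$ be constant on each of $K$ consecutive blocks of ranks, each of size at least $B$. Suppose that $\sum_{s\le k}x_s\le\Theta_k$ for all $k$. Then $Z(x)$ is $\big(1+K/(B\bar\theta),\,2/B\big)$-deliverable at every $v$.*

*Proof.* For fixed blocks, these pages form a polytope. By linearity we may take $x$ to be a vertex. Let its maximal groups of equal positive entries end at ranks $k_1<\dots<k_p$, and put $k_0=0$.

We claim that the slack $\Theta_k-\sum_{s\le k}x_s$ vanishes at each $k_j$. The slack is nonnegative, concave between consecutive group ends, and nondecreasing after $k_p$. If it were positive at $k_j$ with $j<p$, it would be positive strictly between $k_{j-1}$ and $k_{j+1}$. We could then move a little mass between groups $j$ and $j+1$ in either direction. If it were positive at $k_p$, we could similarly raise or lower the last group. Neither is possible at a vertex.

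Thus each group is owed exactly the clicks of its own positions. Let $\pi_j$ be its price per click in $Z(x)$, and put $\pi_{p+1}=0$. As in Lemma 2, $\pi_{j+1}\le\pi_j\le v_{k_j+1}$. For one unit of time, let the members of group $j$ bid $\pi_j$ and rotate through its positions. Advertisers beyond rank $k_p$ sit out.

All clicks are then correct. A member of group $j$ pays $\pi_j$ per click, except in the last position of her group, where she pays $\pi_{j+1}$. Her payment is therefore short by at most $\pi_j/B$.

Recover the shortfall by selling her at most $1/B$ additional clicks at price $v_{k_j+1}$. By Lemma 1, this takes time at most $1/(B\bar\theta)$ per group. Each advertiser receives at most $1/B$ extra clicks as a buyer and at most $1/B$ as a price setter. ∎

**Lemma 4.** *Let $y$ be a strict staircase. For large $n$ there are pages $Y^0=\theta$, $Y^1=\hat\theta$, $Y^2,\dots,Y^L=y$, with $L=O(\log n)$, such that:*

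1. *for $l\ge1$, the page $Y^l$ is a convex combination of $\hat\theta$ and $y$, plus a nonnegative constant vector;*
2. *at every $v$ and for every $l<L$, any vector that gives each advertiser $i$ either $Z_i(Y^l)$ or $Z_i(Y^{l+1})$ is feasible.*

*Proof.* Put $\rho=\eta\bar\theta/8$ and $y'=y-\rho\mathbf 1$, which is a page. Take $n$ large enough that $\varepsilon\le\rho/2$. By (5) and Lemma 3, $Z(y')$ is $(1-\eta/2+o(1),\,o(1))$-deliverable, uniformly in $v$. So for large $n$:

- $Z(y')$ is $(1-2\rho/\bar\theta,\ \rho/2)$-deliverable;
- $Z(\hat\theta)$ is $(1-2\varepsilon/\bar\theta,\ 0)$-deliverable, by Lemma 2.

Set $\alpha_2=0$. For $l\ge2$, define
$$f_l=(1-\alpha_l)\varepsilon+\alpha_l\rho,\qquad Y^l=(1-\alpha_l)\hat\theta+\alpha_ly'+f_l\mathbf 1,\qquad\alpha_{l+1}=\min\{1,\alpha_l+f_l/3\}.$$
While $\alpha_{l+1}<1$, we have $f_{l+1}\ge(1+\rho/6)f_l$. Since $f_2=\varepsilon\ge n^{-O(1)}$ and $f_l\le\rho$, we reach $\alpha_L=1$ with $L=O(\log n)$. Property 1 follows from $Y^l=(1-\alpha_l)(\hat\theta+\varepsilon\mathbf 1)+\alpha_ly$.

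For $l=0$, the vector in property 2 is $Z(\theta)$ or $Z(\hat\theta)$. For $l=1$, it is $Z(\hat\theta)$ plus at most $\varepsilon$ free clicks each. These vectors are feasible by Lemmas 1 and 2.

Let $l\ge2$ and $\Delta=\alpha_{l+1}-\alpha_l\le f_l/3$. We deliver the bundles in three parts.

First, deliver the common part $Z\big((1-\alpha_{l+1})\hat\theta+\alpha_ly'\big)$. This takes time at most $1-2f_l/\bar\theta$ and gives each advertiser at most $f_l/2$ extra clicks.

Second, advertiser $i$ is owed either $\Delta Z_i(\hat\theta)$ or $\Delta Z_i(y')$. For each $k$, these bundles contain orders by advertisers $i\le k$ at price $v_{k+1}$. Each such order has size at most $\Delta\max\{d_k(\hat\theta),d_k(y')\}$. Apply Lemma 1 for each $k$. This takes total time at most $2\Delta/\bar\theta$. Each advertiser sets the price for only one $k$, so she receives at most $\Delta$ extra clicks.

Third, each advertiser is owed $f_l$ or $f_{l+1}$ free clicks, where $f_l\le f_{l+1}\le f_l+\Delta$. Her extra clicks so far total at most $f_l/2+\Delta\le f_l$, so we count them towards this debt. Lemma 1 delivers the remainder in time at most $(f_l+\Delta)/\bar\theta$.

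The bundles are now exact, and the total time is at most $1-(f_l-3\Delta)/\bar\theta\le1$. ∎

The *distance* between two rival profiles is the least number of values that must be changed to turn one multiset into the other.

**Proposition 3.** *Let $y^1,\dots,y^J$ be strict staircases. For large $n$ there is $L=O(\log n)$ with the following property. Let $\chi$ label rival profiles by $0,\dots,J$, in such a way that $\chi(a)=j>0$ implies*
$$U^{y^j}(t;a)\ge W(t;a)\ \text{ for all }t\in(0,1],\qquad U^\theta(a_1;a)\ge\sigma. \tag{6}$$
*Then some valid mechanism outputs $Z(y^j)$ at $v$ whenever all profiles within distance $L$ of any $v_{-i}$ have the same label $j>0$.*

*Proof.* Take the chains of Lemma 4, and pad them to a common length $L$ by repeating their last pages.

If $\chi(a)=0$, give $a$ level 0. Otherwise, its level is the largest $l\le L$ such that all profiles within distance $l$ of $a$ have label $\chi(a)$. An advertiser whose rivals have level $l$ and label $j$ receives her VCG bundle for page $Y^l$ of chain $j$. At level 0 the page is $\theta$. The page does not depend on her report, so the mechanism is truthful.

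Participation holds at level 0 by (1). At positive levels, (1), (2) and the second condition in (6) give $U^{\hat\theta}\ge W$ on $(0,1]$. The first condition in (6) and Lemma 4(1) then give $U^{Y^l}\ge W$.

For feasibility, note that any two of the profiles $v_{-i}$ are at distance at most 1. If their labels are not all equal, all their levels are 0. If their labels are equal, any two levels differ by at most 1. In both cases Lemma 4(2) applies. ∎

### 5.4 Removing the Prior

Define the *margin* of a curve by $M_F(y)=\inf_{0<t\le1}(U_F^y(t)-W_F(t))/t$.

**Lemma 5.** *For every prior $F$, $V(F)$ is the supremum of $\Phi_F(y)$ over strict staircases with $M_F(y)>0$.*

*Proof.* These staircases are sustainable, so we need only approximate a given sustainable curve $y$. We begin by constructing a curve that satisfies both constraints with room to spare.

Choose $z_0$ with $\vartheta(1-F(z_0))=1/2$. Put $c=\min\{1/2,\,U_F^\vartheta(z_0)\}>0$ and $w=\min\{\vartheta,1-c\}$. We claim that $U_F^w\ge W_F$. Let $z\le t\le1$. If $\vartheta(1-F(z))\le1-c$, monotonicity gives $U_F^w(t)\ge\vartheta(1-F(z))(t-z)$. Otherwise $z>z_0$, and
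$$U_F^w(t)\ge c+(1-c)(t-z)\ge t-z .$$
This proves the claim.

Define $\eta>0$ by $\int_0^1w=(1-2\eta)A$. The ratio $w/\vartheta$ is nondecreasing on $[0,\mu)$, so $\int_0^qw\le(1-2\eta)\int_0^q\vartheta$ for all $q$. Since $qA\le\int_0^q\vartheta$, the curve $w^+=w+\eta A$ satisfies
$$\int_0^qw^+\le(1-\eta)\int_0^q\vartheta .$$
Letting $q\to0$ gives $w^+(0)\le1-\eta$. Its margin is at least $\eta A$.

For $\delta\in(0,1)$, put $y^\delta=(1-\delta)y+\delta w^+$. On each of $K$ equal intervals, replace $y^\delta$ by its value at the left end, rounded up to a multiple of $1/K$. The resulting curve $\tilde y$ dominates $y^\delta$, so its margin and its last value are at least $\delta\eta A$. Moreover,
$$\int_0^q\tilde y\le\min\Big\{q\big(1-\delta\eta+1/K\big),\ (1-\delta\eta)\int_0^q\vartheta+2/K\Big\}.$$
For large $K$ this is at most $(1-\delta\eta/2)\int_0^q\vartheta$. The first bound handles $q$ near 0, and the second handles the rest. So $\tilde y$ is a strict staircase.

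As $K\to\infty$, $\tilde y$ tends to $y^\delta$ almost everywhere and at 1. Hence $\Phi_F(\tilde y)\to\Phi_F(y^\delta)$. Finally, let $\delta\to0$. ∎

*Proof of Theorem 2(2).* Enumerate the strict staircases as $y^1,y^2,\dots$. Let $J=J(n)\le\log n$ tend to infinity so slowly that two conditions hold for large $n$. Each of $y^1,\dots,y^J$ has at most $\log n$ steps, and Proposition 3 applies to them with $L\le\sqrt n$. For the finitely many remaining $n$, use VCG.

*The mechanism.* For a rival profile $a$, put
$$M_j(a)=\inf_{0<t\le1}\frac{U^{y^j}(t;a)-W(t;a)}{t}.$$
Let $\Phi_j(a)$ be the score of $Z(y^j)$ at the profile obtained by adding the value 1 to $a$.

For each $\xi\in\{J^{-5},2J^{-5},\dots,J^{-2}\}$, define a labelling $\chi_\xi$. Among the $j\le J$ with $M_j(a)>\xi$, it selects the least maximizer of $\Phi_j(a)+j\xi$. It returns 0 if there is no such $j$, or if $U^\theta(a_1;a)<\sigma$.

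Condition (6) holds, so Proposition 3 gives a valid mechanism for each $\xi$. Average these $J^3$ mechanisms and apply Proposition 1. Nothing in this construction refers to a prior. All choices can be made semi-algebraic, so the strategies are measurable.

*Estimates.* Now fix $F$, and let implicit constants depend on $F$ and $\vartheta$. Call a list of values *typical* if its empirical distribution function is uniformly within $\delta=n^{-1/3}$ of $F$. Changing $L+1$ values moves this function by $O(n^{-1/2})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ both $v$ and all profiles within distance $L$ of any $v_{-i}$ are typical.

Let $a$ be typical. The identity
$$W(t;a)=\max_{0\le z\le t}\theta_{1+\#\{k\,:\,a_k>z\}}\,(t-z)$$
gives $|W(t;a)-W_F(t)|=O(\delta t)$.

A jump of $y^j$ at quantile $q$ corresponds to a rank $k=qn+O(1)$. The density bounds give $|a_k-Q(q)|=O(\delta)$ and $Q(q)=\Omega(1/\log n)$. Hence
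$$|(t-a_k)^+-(t-Q(q))^+|=O(\delta t\log n).$$
The jumps sum to at most 1, so $|U^{y^j}(t;a)-U_F^{y^j}(t)|=O(\delta t\log n)$.

The revenue and surplus of $Z(y^j)$ at a profile $v$ are
$$\sum_kd_k\,k\,v_{k+1}\qquad\text{and}\qquad\sum_kd_k\sum_i(v_i-v_{k+1})^+ .$$
So at a typical profile, its score is $\Phi_F(y^j)+O(\delta)$. For large $n$, all typical $a$ and all $j\le J$, we conclude that
$$|M_j(a)-M_F(y^j)|\le n^{-1/4},\qquad|\Phi_j(a)-\Phi_F(y^j)|\le n^{-1/4}. \tag{7}$$

Finally, take $k=\lceil m/3\rceil$ and $k'=\lceil2m/3\rceil$. Then $U^\theta(a_1;a)\ge\theta_{k'}(a_k-a_{k'})$, which is bounded away from zero for typical $a$. It therefore exceeds $\sigma$ for large $n$.

*Most thresholds give a constant label.* Call $\xi$ *bad* if it lies within $n^{-1/4}$ of some $M_F(y^j)$, or if two of the numbers $\Phi_F(y^j)+j\xi$ lie within $2n^{-1/4}$ of each other. The spacing $J^{-5}$ exceeds $4n^{-1/4}$ for large $n$. Each index and each pair of indices therefore makes at most one $\xi$ bad. So at most a fraction $1/J$ of the thresholds are bad.

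If $\xi$ is not bad, (7) shows that $\chi_\xi$ is constant on typical rival profiles. Fix $j_0$ with $M_F(y^{j_0})>0$. For large $n$, the index $j_0$ is eligible for every $\xi$. The constant label $j$ is then positive and satisfies $\Phi_F(y^j)\ge\Phi_F(y^{j_0})-1/J$. With probability $1-o(1)$, the mechanism for $\xi$ outputs $Z(y^j)$.

Scores are bounded, so the expected score is at least $\Phi_F(y^{j_0})-o(1)$. By Lemma 5, its limit inferior is at least $V(F)$. The deviation bounds in Proposition 1 are uniform in $v$, so our equilibria are also Bayes–Nash equilibria for $F$. Part 1 gives the matching upper bound. ∎

### 5.5 When Revenue Vanishes

**Corollary 2.** *In the markets of Section 5.1, the following are equivalent for a prior $F$.*

1. *Some sequence of conservative Bayes–Nash equilibria for $F$ has expected revenue $o(n)$.*
2. *The prior-free equilibria of Theorem 2 for $\beta=0$ have expected revenue $o(n)$.*
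3. *$\max_{z\le\bar t}\,\vartheta(1-F(z))\,(\bar t-z)\le A\bar t$.*

*These conditions hold whenever the density is nondecreasing on its support, and in particular for every uniform prior.*

Condition 3 says that the highest type likes an equal share of free clicks at least as much as any slot she can buy against truthful bids.

*Proof.* By Theorem 2, conditions 1 and 2 both say that $\inf R_F(y)=0$ over sustainable curves.

Assume condition 3. By convexity, $W_F(t)\le At$ for $t\le\bar t$. The curve with $y(0)=1$ and $y=A$ elsewhere is then sustainable, and it has $R_F(y)=0$.

Conversely, let $y$ be sustainable. Write $x(t)=y(1-F(t))$ and $p(t)=tx(t)-U_F^y(t)$, and take $\underline t<z<t<\bar t$. The function $p$ is nonnegative and nondecreasing, and
$$p(t)\ge z\,(x(t)-x(z)),\qquad R_F(y)\ge(1-F(t))\,p(t),\qquad(1-F(z))\,x(z)\le A .$$
Consequently,
$$\frac{W_F(t)}t\le x(t)\le\frac A{1-F(z)}+\frac{R_F(y)}{z\,(1-F(t))}.$$
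Let $R_F(y)\to0$, then $z\downarrow\underline t$, and then $t\uparrow\bar t$. This gives condition 3.

If the density is nondecreasing, $F$ is convex on $[0,\bar t]$, so $\bar t-z\le\bar t\,(1-F(z))$. Condition 3 then follows from $q\,\vartheta(q)\le A$. ∎

**Remark 2.** Take $\vartheta(q)=(1-2q)^+$ and values uniform on $[0,1]$. In the limit, VCG gives revenue $1/6$ and surplus $1/24$ per advertiser. Every sustainable curve has $S_F(y)=\int_0^1q\,y(q)\,dq\le A/2=1/8$, and equal sharing attains this bound with no revenue. For any $0<\beta<1$, the equilibria of Theorem 2 therefore remove all of the limiting revenue and triple the advertisers' surplus.

## 6 Conclusion

In the repeated GSP auction studied here, private values and the absence of overbidding do not protect the seller. With two or more slots of distinct quality, exact ex post equilibria can remove all revenue when the leading values are close. In the large markets of Section 5, they achieve the same optimal score as equilibria designed for the prior.

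These are existence results, and they do not show that learning algorithms will find such equilibria. Proposition 2 identifies one safeguard: if the equilibrium allocation always stabilizes, the seller keeps at least $\Theta v_{m+1}$ whenever values are distinct. It remains open whether memoryless natural strategies suffice for Theorem 1, and how the results change with reserve prices or a fixed discount factor.
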